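# A Short Proof of a Corrected Oracle Theorem for the Broken Adaptive Ridge Procedure

Claude

*Autonomous unpublished manuscript*

*Abstract:* The broken adaptive ridge estimator is the limit of a sequence of reweighted ridge regressions. Dai, Chen and Li (2020) stated an oracle theorem for it, with penalties on arbitrary linear contrasts, a well-conditioned design and an initial value that converges at the least squares rate. We give a short proof based on one inequality from the normal equations. The printed theorem needs two corrections, as we show by counterexamples. Its rate conditions do not control the bias when the smallest nonzero contrast diverges, and its normal limit requires normal errors or a Lindeberg-type condition. We prove all three of its conclusions with these corrections. Our rate condition follows from the printed assumptions whenever the smallest nonzero contrast is bounded above, and it admits weaker signals. Under that rate condition, our condition for normality is necessary and sufficient.

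*Key words and phrases:* Fixed point, linear contrast, oracle property, reweighted ridge regression.

## 1. Introduction

Many structural assumptions in regression say that certain linear contrasts of the coefficients vanish. Sparsity, piecewise constancy and piecewise linearity are of this kind. An estimator has the oracle property (Fan and Li, 2001) if it finds the vanishing contrasts, and asymptotically estimates the remaining parameters as well as least squares in the true submodel.

The *broken adaptive ridge* (BAR) procedure repeats a ridge regression, taking its weights from the previous fit. For penalties on individual coefficients, Frommlet and Nuel (2016) studied the iteration, and Dai *et al.* (2018) developed the oracle theory of its limit. Kawaguchi *et al.* (2017) and Sun *et al.* (2020) treated censored data. Ho and Masuda (2024) analyzed a fixed number of iterations under heteroscedasticity, and Cubadda *et al.* (2026) obtained error bounds for vector autoregressions. The oracle theorem for general contrasts is Theorem 1 of Dai, Chen and Li (2020), hereafter DCL.

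The proofs of the BAR oracle property known to us have three stages. The first shows that the update preserves a small ball and shrinks the block of null coordinates. The second analyzes an auxiliary update on the true submodel, and derives the distribution of its fixed point. The third compares the two iterations. For coordinate penalties, these stages use a partition of the inverse Gram matrix, the derivative of the auxiliary update and a resolvent expansion. Our account of DCL rests on the lemmas and remarks in their main text; we have not consulted their online supplement.

In this study, we replace these calculations with one inequality. The invariant ball, the geometric decay of the null part and the contraction on the true submodel are ideas of Dai *et al.* (2018) and DCL. Testing an optimality condition against the estimation error is also a standard device, related to the basic inequality for the lasso (Bühlmann and van de Geer, 2011). Our contribution is to apply it with a free reference point in the true submodel, while keeping the null penalties as ratios. This has three advantages. First, one choice of reference point gives both the invariance and the decay, with no condition on the number or geometry of the null contrasts. Second, another choice gives both the contraction and the convergence of the actual iterates. Third, no matrix inverse is partitioned, differentiated or expanded.

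The theorem of DCL is false exactly as printed, so we prove a corrected statement. If the smallest nonzero contrast is bounded above, we obtain its parts (i) and (ii) under the printed assumptions, and its part (iii) in exactly the cases in which it is true. If that contrast diverges, all three parts can fail, and we prove them under an additional bound on the bias.

Section 2 defines the procedure, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. The proofs of the results in Section 3 appear in full in the Supplementary Material below. They use no result from the BAR literature.

## 2. Broken adaptive ridge procedure

Let
$$y=X\beta_0+\varepsilon,$$
where $X$ is a nonrandom $n\times p_n$ matrix of full column rank. The errors are independent draws from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. We write $\|\cdot\|$ for the Euclidean norm. Given nonzero vectors $d_1,\dots,d_{K_n}\in\mathbb R^{p_n}$ and a number $\lambda_n>0$, define
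$$g(\beta)=\arg\min_u Q(u,\beta),\qquad Q(u,\beta)=\|y-Xu\|^2+\lambda_n\sum_{k=1}^{K_n}\frac{(d_k'u)^2}{(d_k'\beta)^2}.\tag{2.1}$$
Coordinate vectors $d_k$ give variable selection, first differences give fusion, and second differences give trend filtering. From an initial value $\hat\beta^{(0)}$, put $\hat\beta^{(j+1)}=g(\hat\beta^{(j)})$. The BAR estimator is $\hat\beta=\lim_j\hat\beta^{(j)}$.

The oracle theorem concerns a fixed point at which some denominators in (2.1) vanish, so $g$ must be defined there. We use the usual conventions $0/0=0$ and $t/0=\infty$ for $t>0$. Then $g(\beta)$ minimizes a strictly convex quadratic over the subspace
$$L(\beta)=\{v: d_k'v=0\text{ whenever }d_k'\beta=0\},$$
and satisfies the normal equations
$$v'X'\{y-Xg(\beta)\}=\lambda_n\sum_{k=1}^{K_n}\frac{(d_k'v)\{d_k'g(\beta)\}}{(d_k'\beta)^2},\qquad v\in L(\beta).\tag{2.2}$$

These conventions give the only continuous extension of the ridge update. Indeed, if $\beta_j\to\beta$, then $Q(g(\beta_j),\beta_j)\le Q(g(\beta),\beta_j)\to Q(g(\beta),\beta)$. Hence $g(\beta_j)$ is bounded, and by lower semicontinuity of $Q$ its only cluster point is $g(\beta)$. The proofs do not use this fact.

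## 3. Oracle properties

Order the contrasts so that $d_k'\beta_0\ne0$ for $k\le q_n$ and $d_k'\beta_0=0$ for $k>q_n$. Let $\mathfrak D$ be the span of $\{d_k:k>q_n\}$. The true submodel is $V=\mathfrak D^\perp$, which contains $\beta_0$ and has dimension $m_n$. Let the columns of $T_1$ and $T_2$ be orthonormal bases of $V$ and $\mathfrak D$, respectively. Put
$$X_1=XT_1,\qquad \Sigma_n=X'X/n,\qquad \tilde\Sigma_{n1}=X_1'X_1/n,\qquad \hat\theta=(X_1'X_1)^{-1}X_1'y.$$
Thus $\hat\theta$ is the oracle least squares estimator of $T_1'\beta_0$. We measure the signal by
$$b_n=\min_{k\le q_n}|d_k'\beta_0|,\qquad \kappa_n=\sum_{k\le q_n}\frac{\|d_k\|}{|d_k'\beta_0|}.$$
As in DCL, fix any $\delta_n\to\infty$ with $\lambda_n/(\delta_np_n)\to\infty$, and let
$$\mathfrak B=\{\beta:\|\beta-\beta_0\|\le\delta_n\sqrt{p_n/n}\}.$$

The conditions of DCL are as follows.

(A1) The eigenvalues of $\Sigma_n$ lie between $1/C$ and $C$, for a constant $C>1$.

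(A2) $m_n/n\to0$, $\ \lambda_n/p_n\to\infty$, $\ \lambda_nq_n/(b_n^2\sqrt n)\to0$ and $p_n/(nb_n^2)\to0$.

(A3) $\|d_k\|\le c_0$ for all $k\le q_n$, for a constant $c_0$.

(A4) $\|\hat\beta^{(0)}-\beta_0\|=O_p(\sqrt{p_n/n})$.

Their theorem also assumes that, for a constant $c_1>0$,
$$\inf_{\beta\in\mathfrak B\cap V}(d_k'\beta)^2\ge c_1(d_k'\beta_0)^2,\qquad k\le q_n.\tag{3.1}$$
We replace (A2), (A3) and (3.1) with one condition.

(A5) $\lambda_n/p_n\to\infty$ and $\tau_n\equiv\lambda_n\kappa_n/\sqrt n\to0$.

Under (A3),
$$\tau_n\le c_0b_n\cdot\frac{\lambda_nq_n}{b_n^2\sqrt n}.$$
Hence **(A2) and (A3) imply (A5) whenever $b_n=O(1)$**. For this, it suffices that a single nonzero contrast stays bounded.

For a nonrandom, nonzero $a_n\in\mathbb R^{m_n}$, define
$$s_n^2=\sigma^2a_n'\tilde\Sigma_{n1}^{-1}a_n,\qquad w_n=\frac{X_1\tilde\Sigma_{n1}^{-1}a_n}{\|X_1\tilde\Sigma_{n1}^{-1}a_n\|}.$$
(DCL print $q_n$ for the length of $a_n$, but the dimensions require $m_n$.) The last condition is used only for the normal limit.

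(A6) Either the errors are normal, or $\max_i|w_{ni}|\to0$.

Because $w_{ni}^2$ is at most the $i$th leverage of $X_1$, condition (A6) holds for every $a_n$ when the largest leverage tends to zero.

**Lemma 1.** *Under (A1) and (A5), with probability tending to one, every $\beta\in\mathfrak B$ satisfies:*

(a) $g(\beta)\in\mathfrak B$;

(b) $|d_k'g(\beta)|\le\frac12|d_k'\beta|$ *for all $k>q_n$.*

**Remark 1.** Part (b) treats each null contrast separately, so linear dependence among them plays no role. DCL instead assert that $\|T_2'\beta\|$ shrinks at each step. That assertion can fail for nearly parallel contrasts (Example 4.3), and the theorem does not need it.

**Lemma 2.** *Under (A1) and (A5), with probability tending to one, $g$ has a fixed point $\beta^*\in\mathfrak B\cap V$, and the iterates of $g$ converge to $\beta^*$ from every starting point in $\mathfrak B$.*

**Remark 2.** A fixed point has constant iterates. Lemma 2 therefore gives uniqueness in all of $\mathfrak B$.

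**Theorem 1** (Oracle property). *Assume (A1), (A4) and (A5). In particular, it suffices to assume (A1)–(A4) and $b_n=O(1)$. Then, with probability tending to one:*

(i) *the limit $\hat\beta$ exists and is the only fixed point of $g$ in $\mathfrak B$;*

(ii) $T_2'\hat\beta=0$;

(iii) $\sqrt n\,\|T_1'\hat\beta-\hat\theta\|\le6C\tau_n$.

*Consequently, if (A6) also holds, then*
$$\sqrt n\,s_n^{-1}a_n'(T_1'\hat\beta-T_1'\beta_0)\to\mathcal N(0,1)\quad\text{in distribution}.\tag{3.2}$$

**Remark 3.** Statements (i), (ii) and (3.2) are the three conclusions of DCL, who write (i) in the orthonormal coordinates $(T_1,T_2)$. Under (A1), (A4) and (A5), condition (A6) is also necessary for (3.2); see Section S5.

## 4. Counterexamples

Each example below satisfies (A1)–(A4) and (3.1). Unless stated otherwise, the errors are normal, $X'X=nI$, and the initial value is $z=X'y/n$. The columns of $X$ may be taken to be centered, in which case centering $y$ does not change $g$. The examples are not used in the proof of Theorem 1.

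**Example 4.1** (*A diverging signal*). Let $p_n=2$, $\lambda_n=\log n$, $b=n\log n$, $\beta_0=(b,0)'$ and $\hat\beta^{(0)}=(b,n^{-1/2})'$. Take $q_n=n^2$ contrasts equal to $(1,1)'$, and one null contrast $(0,1)'$. Then $\lambda_nq_n/(b_n^2\sqrt n)=1/(\sqrt n\log n)$, and the radius of $\mathfrak B$ tends to zero. Solving (2.2) gives
$$g_1(\beta)=z_1-\omega,\qquad g_2(\beta)=t(z_2-\omega),$$
where
$$t=\frac{n\beta_2^2}{n\beta_2^2+\log n},\qquad \omega=\frac{z_1+tz_2}{(\beta_1+\beta_2)^2/b+1+t}.$$
Uniformly over $\|\beta-\beta_0\|\le2$, we have $\omega=1+o_p(1)$, and hence $g_1(\beta)=b-1+o_p(1)$. With probability tending to one, $g$ therefore has no fixed point in $\mathfrak B$.

Moreover, $|\beta_2|\ge n^{-1/2}$ implies $t\ge1/(1+\log n)$. Thus, with probability tending to one, all iterates stay in the closed set
$$\{\beta:\|\beta-\beta_0\|\le2,\ |\beta_2|\ge n^{-1/2}\}.$$
Any limit then has a nonzero second coordinate, and an error of $-1+o_p(1)$ in its first. All three printed conclusions fail.

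Repeated contrasts are not needed to refute (i) and (3.2). Take $p_n=q_n=K_n=1$, $d_1=1$, $\beta_0=n$, $\lambda_n=n^2$ and $\delta_n=\log n$. Then $g(\beta)=z/(1+n/\beta^2)=n-1+o_p(1)$, uniformly over $|\beta-n|\le2$.

**Example 4.2** (*High leverage*). Let $p_n=q_n=K_n=1$, $d_1=\beta_0=1$, $\lambda_n=\log n$ and $X=\sqrt{n/2}\,(1,-1,0,\dots,0)'$. Let the errors be $\pm1$ with equal probability. Condition (A5) holds. By Theorem 1(iii), the statistic in (3.2) equals $(\varepsilon_1-\varepsilon_2)/\sqrt2+o_p(1)$, so its limit is not normal.

**Example 4.3** (*Nearly parallel null contrasts*). Let $p_n=3$ and $\lambda_n=\log n$. In terms of the standard basis, take $\beta_0=d_1=e_1$, $d_2=e_2$ and $d_3=e_2+n^{-2}e_3$. Condition (A5) holds. At $\beta=e_1+e_2/n\in\mathfrak B$, equation (2.2) with $v=e_3$ and Lemma 1(b) give $|g_3(\beta)-z_3|\le\lambda_n/(2n^2)$, with probability tending to one. Because $z_3\sim\mathcal N(0,\sigma^2/n)$,
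$$\|T_2'g(\beta)\|/\|T_2'\beta\|\ge n|g_3(\beta)|\to\infty\quad\text{in probability}.$$
Thus Lemma 1(b) of DCL fails here, although Theorem 1 applies.

## 5. Discussion

The two parts of (A5) have separate roles. The requirement $\lambda_n/p_n\to\infty$ makes the penalty dominate the noise, and $\tau_n\to0$ makes the bias negligible. Apart from the initial value, randomness enters the analysis of the iteration only through $\|X'\varepsilon\|$.

For small signals, (A5) is weaker than the printed conditions. With $p_n$ and $q_n$ fixed and (A3) in force, (A2) requires $n^{1/4}b_n\to\infty$, whereas a suitable $\lambda_n$ satisfies (A5) as soon as $n^{1/2}b_n\to\infty$. Like the theorem of DCL, our result relies on (A1) and does not cover $p_n>n$.

## Supplementary Material

### S1. The basic inequality

We drop the subscript $n$ from $p,q,\lambda,\kappa,\tau$ and $\delta$, and put $\mu=n/C$ and $\rho=\delta\sqrt{p/n}$. Rescaling a vector $d_k$ changes neither $g$ (as DCL observe) nor $\kappa$. We may therefore assume that
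$$d_k'\beta_0=1\quad(k\le q),\qquad\text{so that}\qquad\kappa=\sum_{k\le q}\|d_k\|.$$
By (A5) and the choice of $\delta$, we have $\kappa\rho=\tau\delta\sqrt p/\lambda\to0$ and $\lambda\kappa^2/\mu=C\tau^2/\lambda\to0$. Take $n$ so large that $\kappa\rho\le1/2$ and $24\lambda\kappa^2\le\mu/2$. Then $d_k'\beta\in[1/2,3/2]$ for all $\beta\in\mathfrak B$ and $k\le q$.

For $\beta\in\mathfrak B$, define
$$A(\beta)=\lambda\sum_{k\le q}\frac{d_kd_k'}{(d_k'\beta)^2},\qquad S(u,\beta)=X'(y-Xu)-A(\beta)u.$$
On $[1/2,3/2]$, the function $t^{-2}$ is at most $4$ and has Lipschitz constant $16$. Hence, for $\beta,\gamma,u\in\mathfrak B$,
$$\|A(\beta)u\|\le6\lambda\kappa,\qquad \|\{A(\beta)-A(\gamma)\}u\|\le24\lambda\kappa^2\|\beta-\gamma\|\le\frac\mu2\|\beta-\gamma\|.\tag{S.1}$$

For $\beta\in\mathfrak B$, the normal equations (2.2) read
$$v'S(g(\beta),\beta)=\lambda\sum_{k>q}\frac{(d_k'v)\{d_k'g(\beta)\}}{(d_k'\beta)^2},\qquad v\in L(\beta).$$
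Only null contrasts can vanish at $\beta$, so $V\subset L(\beta)$. Taking $v\in V$ gives
$$S(g(\beta),\beta)\in V^\perp=\mathfrak D.\tag{S.2}$$
Next, let $u\in V$ and take $v=h\equiv g(\beta)-u$. We have $d_k'h=d_k'g(\beta)$ for $k>q$, and $S(u,\beta)=S(g(\beta),\beta)+\{X'X+A(\beta)\}h$. Because $A(\beta)$ is positive semidefinite, (A1) yields
$$\boxed{\ \mu\|h\|^2+\lambda\sum_{k>q}\frac{\{d_k'g(\beta)\}^2}{(d_k'\beta)^2}\le h'S(u,\beta),\qquad \beta\in\mathfrak B,\ u\in V.\ }\tag{S.3}$$

### S2. Proof of Lemma 1

Put $R=\|X'\varepsilon\|+6\lambda\kappa$. Since $E\|X'\varepsilon\|^2=\sigma^2\operatorname{tr}(X'X)\le\sigma^2Cnp$ and $\lambda\kappa=o(\sqrt n)$, we have $R=O_p(\sqrt{np})$. Because $\delta\to\infty$ and $\lambda/p\to\infty$, the event
$$\mathcal E=\{R\le\mu\rho,\ \ R^2\le\mu\lambda/4\}$$
has probability tending to one.

Take $u=\beta_0$ in (S.3). By (S.1), the right side is at most $R\|h\|$. The first term on the left then gives $\|h\|\le R/\mu$, and so the sum on the left is at most $R^2/(\mu\lambda)$. On $\mathcal E$, these bounds are at most $\rho$ and $1/4$, which proves (a) and (b). If $d_k'\beta=0$, part (b) holds because $g(\beta)\in L(\beta)$. $\square$

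### S3. Proof of Lemma 2

Fix $n$ and an outcome in $\mathcal E$. By Lemma 1, $g$ maps both $\mathfrak B$ and $\mathfrak B\cap V$ into themselves. For $\beta\in\mathfrak B$ and $\gamma\in\mathfrak B\cap V$, take $u=g(\gamma)$ in (S.3). We have $S(u,\beta)=S(u,\gamma)+\{A(\gamma)-A(\beta)\}u$, and $u'S(u,\gamma)=0$ by (S.2). Therefore (S.1) gives
$$\|g(\beta)-g(\gamma)\|^2\le\tfrac12\|g(\beta)-g(\gamma)\|\,\|\beta-\gamma\|+\mu^{-1}g(\beta)'S(g(\gamma),\gamma).\tag{S.4}$$

If $\beta$ also lies in $V$, the last term vanishes by (S.2). Thus $g$ is a contraction of $\mathfrak B\cap V$, with constant $1/2$. By Banach's theorem, a contraction of a nonempty complete metric space has a fixed point. Call it $\beta^*$.

Now let $\beta^{(j)}$ be the iterates from any point of $\mathfrak B$, and apply (S.4) with $\beta=\beta^{(j)}$ and $\gamma=\beta^*$. By (S.2), the last term is a fixed linear combination of the null contrasts $d_k'\beta^{(j+1)}$, $k>q$. By Lemma 1(b), it tends to zero as $j\to\infty$. The finite number $\ell=\limsup_j\|\beta^{(j)}-\beta^*\|$ therefore satisfies $\ell^2\le\ell^2/2$, so $\ell=0$. $\square$

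### S4. Proof of Theorem 1

By (A4), the event $\mathcal E\cap\{\hat\beta^{(0)}\in\mathfrak B\}$ has probability tending to one. On this event, Lemma 2 and Remark 2 give (i) and (ii), with $\hat\beta=\beta^*$.

By (S.2), $T_1'S(\hat\beta,\hat\beta)=0$. Since $\hat\beta=T_1T_1'\hat\beta$, this says that
$$X_1'X_1(\hat\theta-T_1'\hat\beta)=T_1'A(\hat\beta)\hat\beta.$$
By (A1) and (S.1), $\|\hat\theta-T_1'\hat\beta\|\le6\lambda\kappa/\mu=6C\tau/\sqrt n$, which is (iii).

Condition (A1) also gives $s_n\ge\sigma\|a_n\|/\sqrt C$. By (iii), the statistic in (3.2) therefore differs by $o_p(1)$ from
$$Z_n=\sqrt n\,s_n^{-1}a_n'(\hat\theta-T_1'\beta_0)=\sum_{i=1}^n\xi_{ni},\qquad \xi_{ni}=w_{ni}\varepsilon_i/\sigma,\qquad \sum_iw_{ni}^2=1.$$
For normal errors, $Z_n$ is standard normal. Otherwise, (A6) and dominated convergence give, for every $\eta>0$,
$$\sum_iE\big[\xi_{ni}^2\,1\{|\xi_{ni}|>\eta\}\big]\le\sigma^{-2}E\big[\varepsilon_1^2\,1\{|\varepsilon_1|\max_i|w_{ni}|>\eta\sigma\}\big]\to0.$$
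Lindeberg's theorem states that sums of independent centered variables with total variance one converge in distribution to $\mathcal N(0,1)$ under this condition. This proves (3.2). $\square$

### S5. Necessity of (A6)

This section proves only the converse stated in Remark 3. Suppose that (3.2) holds, so that $Z_n\to\mathcal N(0,1)$ in distribution, and that $\max_i|w_{ni}|\not\to0$. Along a subsequence, $w_{ni_n}\to c\ne0$ for some indices $i_n$. The remainder $Z_n-\xi_{ni_n}$ is centered, is independent of $\xi_{ni_n}$, and has variance at most one. It therefore converges in distribution along a further subsequence. Hence $c\varepsilon_1/\sigma+Y$ is standard normal for some $Y$ independent of $\varepsilon_1$.

Cramér's (1936) theorem states that if a sum of two independent variables is normal, then each is normal or constant. Because $\sigma^2>0$, the errors are normal. $\square$
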